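\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,left=26mm,top=25mm,right=26mm,bottom=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newenvironment{pf}[1]{\noindent{\sc Proof}#1.\ }{\hspace*{\fill}$\diamondsuit$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dz}[1]{|#1|_{\mathbb Z}}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\ue}{\mathbf e}
\allowdisplaybreaks

\title{Skipping oscillations in Nesterov's\\ Chebyshev-Rosenbrock functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how much of the oscillating valley of Nesterov's
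Chebyshev-Rosenbrock function on $\R^n$ a descent path can skip. For the smooth
function the shortest descent path from the standard initial point to the
minimizer has length $\lambda^{n+o(n)}$, and the least number of segments of a
polygonal descent path is $\lambda^{4n/3+o(n)}$, where $\lambda=1.3247\dots$ is
the real root of $\lambda^3=\lambda+1$. For an arbitrary weight of the penalty
terms both rates are expressed by the Hausdorff dimension of a set of badly
approximable numbers. The growth is subexponential up to a critical weight in
$[0.85,1[\,$. For the nonsmooth function at most a factor of order $n$ can be
saved in length.
\end{abstract}

\section{Introduction}

In this paper we study descent paths of the function
\begin{equation}\label{f}
 f_n(x)=\tfrac14(x_1-1)^2+\rho\sum_{i=1}^{n-1}r_i(x)^2,\qquad
 r_i(x):=x_{i+1}-T(x_i),\quad T(s):=2s^2-1,
\end{equation}
with a weight $\rho>0$. For $\rho=1$ this is Nesterov's smooth
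Chebyshev-Rosenbrock function (cf.\ G\"urb\"uzbalaban \& Overton \cite{GO}). The
standard initial point $\hat x=(-1,1,\dots,1)$, where $f_n=1$, is joined to the
minimizer $\bar x=(1,\dots,1)$ by an arc $M$ on which all residuals $r_i$ vanish.
Along $M$ the last coordinate runs $2^{n-1}$ times through $[-1,1]$.

Mankau \& Schuricht \cite[Section~4.5]{MS} used $f_n$ and a nonsmooth version to
test their descent algorithm. They observed that algorithms usually leave out
part of these oscillations, to an extent that depends on the initial radius and
even on the computer. This suggests a question about the function itself:
\emph{how many oscillations can be skipped at all?} Some restriction is needed,
since one step of length $2$ leads from $\hat x$ to $\bar x$. We call a path a
\emph{descent path} if $f_n$ is strictly decreasing along it. By $\ell_n$ we
denote the infimum of the lengths of descent paths from $\hat x$ to $\bar x$, and
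by $N_n$ the least number of segments of a polygonal one. We also treat sequences
with short steps that decrease $f_n$ only at the iteration points.

The closest earlier result is due to Jarre \cite{J}, who showed for a large weight
($\rho=400$) that a polygonal descent path needs at least $0.72\cdot1.618^n$
segments to reach the value $\frac14$ (cf.\ also Cartis, Gould \& Toint
\cite{CGT}). We take from there the idea of counting the oscillations that small
residuals cannot suppress. Our coding of points by the signs of their coordinates
is borrowed from kneading theory (cf.\ Milnor \& Thurston \cite{MT}).

We find the exact exponential rates of $\ell_n$ and $N_n$ for every $\rho>0$. For
the original weight $\rho=1$ they are
\[
 \lim_{n\to\infty}\ell_n^{1/n}=\lambda=1.3247\dots,\qquad
 \lim_{n\to\infty}N_n^{1/n}=\lambda^{4/3}=1.454\dots,\qquad\text{where }\lambda^3=\lambda+1 .
\]
Thus all but an exponentially small fraction of $M$ can be skipped, and Jarre's
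bound does not extend to this weight. For $\rho=400$ his base $1.618$ improves to
more than $2.46$, while for $\rho\le0.85$ subexponentially many segments suffice.

Section~\ref{S2} provides the coding and some known facts about dyadic
approximation. The results for general weights are formulated in
Section~\ref{S31}, and their proofs follow in Section~\ref{S32}. In
Section~\ref{S4} we evaluate the rates and treat the nonsmooth function.

\medskip\noindent
{\it Notation:} $\|\cdot\|$ is the Euclidean or $\ell^2$-norm, $\ue_i$ is the
$i$-th unit vector, and $\dz{s}$ is the distance of $s$ to the integers. The
projection of $\R$ onto $[-1,1]$ is $P$. We write $r(x)$ for the vector of
residuals and $f_\infty$ for the analogue of \eqref{f} on $[-1,1]^\N$. This space
is compact in the product topology and $f_\infty$ is lower semicontinuous on it.

\section{Angles and badly approximable numbers}\label{S2}

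The arc $M$ is parametrized by $m(\theta)$, $\theta\in[0,1]$, where
$m_i(\theta):=\cos(2^{i-1}\pi\theta)$. We have $m(1)=\hat x$ and $m(0)=\bar x$. A
\emph{dyadic number of level} $i$ has the form $p2^{-i}$ with $p$ odd. A
\emph{dyadic interval of level} $j$ has the form
$[p2^{-j},(p+1)2^{-j}]\subset[0,1]$ with an integer $p$. These intervals are
exactly the sets $\{\theta\mid\sigma_im_i(\theta)\ge0\text{ for }i\le j\}$ with
signs $\sigma_i=\pm1$. On each of them $m_{j+1}$ is a monotone bijection onto
$[-1,1]$ that vanishes at the midpoint, and the curve $(m_1,\dots,m_j)$ has
length at most $\pi$.

We call $\theta\in[0,1]$ an \emph{angle} of $x\in[-1,1]^\N$ if
$x_im_i(\theta)\ge0$ for all $i$. For $x\in[-1,1]^n$ we require this for $i<n$
together with $x_n=m_n(\theta)$. Then $\theta$ is also an angle of the sequence
that continues $x$ with zero residuals. Every point has an angle, and the relation
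between points and angles is closed.

The unavoidable oscillations will be described by
\[
 F(c):=\{\xi\in[0,1]\mid\dz{2^j\xi}\ge c\text{ for all }j\ge0\},\qquad
 \varphi(c):=\dim_HF(c)\qquad(c>0),
\]
where $\dim_H\emptyset:=0$. Parts (1)--(3) of the next statement can be found in
Nilsson \cite{N}, with the earlier contributions of Allouche, Cosnard, Labarca and
Moreira (cf.\ also Alcaraz Barrera \cite{AB}). Part (4) is a special case of
Furstenberg \cite[Proposition~III.1]{F}.

\begin{prop}\label{known}
{\rm(1)} $\varphi$ is nonincreasing, continuous, and locally constant on an open
set of full measure.

{\rm(2)} $\varphi(c)=0$ if and only if $c\ge1-2\tau=0.17509\dots$, where $\tau$ is
the Thue-Morse constant.

{\rm(3)} $\varphi(2^{-k-1})=\log_2\lambda_k$, where $\lambda_k$ is the positive
root of $t^k=t^{k-1}+\dots+t+1$.

{\rm(4)} If $F(c)\ne\emptyset$, its box dimension exists and equals $\varphi(c)$.
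\end{prop}

We call $c>0$ \emph{admissible} if $c\in F(c)$. Such a number is not dyadic and is
at most $\frac12$.

\begin{lem}\label{adm}
If $F(c)\ne\emptyset$, then $c':=\min F(c)\ge c$ is admissible and $F(c')=F(c)$.
For each $c_0>0$ there is an admissible $c\le c_0$ with $\varphi(c)=\varphi(c_0)$.
\end{lem}

\begin{pf}{}
The first claim holds since $F(c)$ is invariant under $\xi\mapsto1-\xi$ and under
doubling modulo $1$. The admissible numbers form a closed subset of $]0,\infty[$
that contains all $2^{-j}/3$. Let $c$ be the largest one in $]0,c_0]$. The first
claim gives $F(s)=F(c_0)$ for $c<s\le c_0$, and $\varphi$ is continuous.
\end{pf}

We also record two elementary facts. Along a segment we have
\begin{equation}\label{chord}
 r_i\big((1-t)x+ty\big)=(1-t)r_i(x)+t\,r_i(y)+2t(1-t)(y_i-x_i)^2 .
\end{equation}
Moreover, iteration shows for $a>1$ and a bounded sequence $u$ that
\begin{equation}\label{l2}
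 a|u_i|\le|u_{i+1}|+|v_i|\ \text{ for all }i\qquad\Longrightarrow\qquad(a-1)\|u\|\le\|v\| .
\end{equation}

\section{Shortest descent paths}\label{S3}

Two quantities compete. The first one is the decrease that can be gained from
$\hat x$ before any coordinate changes sign,
\[
 \beta=\beta(\rho):=1-\min_Zf_\infty,\qquad
 Z:=\{z\in[-1,1]^\N\mid z_1\le0,\ z_i\ge0\text{ for }i\ge2\}.
\]
The sequences $(-1+s,1,1,\dots)$ with small $s>0$ show that $\beta>0$.

The second one is the price of a shortcut. When $x_i$ passes through zero on $M$,
the subsequent coordinates are $(-1,1,1,\dots)$ and have angle $1$. If they form
some other sequence $y$, they contribute $\rho E(y)$ to the function, where
\[
 E(y):=(1+y_1)^2+\sum_{i\ge1}r_i(y)^2 .
\]
Hence the widest shortcut that a budget $b>0$ can pay for is measured by
\[
 d(b):=\max\{\vt\in[0,1]\mid\text{some $y\in[-1,1]^\N$ with angle $1-\vt$ has }E(y)\le b\}.
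\]
The maximum exists by compactness. It is positive, since
$E(m(1-\vt))=(1-\cos\pi\vt)^2$. We set
\begin{equation}\label{D}
 D(\rho):=\varphi\big(d(\beta(\rho)/\rho)\big).
\end{equation}

\subsection{Results}\label{S31}

\begin{theo}[growth rates]\label{main}
For every $\rho>0$ we have
\[
 \lim_{n\to\infty}\frac{\log_2\ell_n}n=D(\rho)\qquad\text{and}\qquad
 \lim_{n\to\infty}\frac{\log_2N_n}n=\frac43D(\rho).
\]
The same holds if the paths merely have to reach the value $\frac14$.
\end{theo}

\begin{prop}[dependence on the weight]\label{weight}
$D$ is continuous, nondecreasing, and locally constant on a dense open set. It
satisfies $D(\rho)=0$ for $\rho\le0.85$, $D(\rho)<1$ for all $\rho$, and
\begin{equation}\label{large}
 D(\rho)\ge\log_2\lambda_{k-1}\qquad\text{if }k\ge2\text{ and }12\rho>4^k-1 .
\end{equation}
In particular $D(\rho)\to1$ as $\rho\to\infty$.
\end{prop}

The lower bound for the length does not use monotonicity along the path.

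\begin{prop}[unavoidable oscillations]\label{lower}
Let $0\le\eta<\rho-\frac34$ and $D_\eta:=\varphi\big(d((\beta+\eta)/\rho)\big)$.
Along any path in $\{f_n\le1+\eta\}$ from $\hat x$ to a point with $x_1\ge0$, the
total variation of $x_n$ is at least $2^{(D_\eta-o(1))n}$, uniformly in the path.
\end{prop}

Therefore we also get a statement for every method that does not increase the
function value and has short steps, e.g.\ for the algorithm in \cite{MS} with a
small bound on the step size.

\begin{cor}[short steps]\label{short}
Let $\sigma>0$ be such that
$\eta:=(1+\frac12\sqrt\rho\,\sigma^2)^2-1<\rho-\frac34$. Let
$x^0=\hat x,x^1,\dots,x^N$ satisfy $f_n(x^k)\le1$, $\|x^{k+1}-x^k\|\le\sigma$, and
$f_n(x^N)\le\frac14$. Then $N\ge\sigma^{-1}2^{(D_\eta-o(1))n}$.
\end{cor}

\subsection{Proofs}\label{S32}

We start with some properties of $d$ and $\beta$.

\begin{lem}\label{cheap}
Let $y$ have angle $1-\vt$ with $E(y)<\infty$ and let $c\in\,]0,\vt[$ be
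non-dyadic. Then there is some $y'$ with angle $1-c$ such that $E(y')<E(y)$ and
$y_i'=m_i(1-c)$ for all large $i$. Moreover $d$ is continuous.
\end{lem}

\begin{pf}{}
Choose signs $\sigma_i$ with $\sigma_iy_i\ge0$ and $\sigma_im_i(1-\vt)\ge0$. Let
$j$ be the first index with $\sigma_jm_j(1-c)<0$. Then $1-\vt$ lies in the lower
and $1-c$ in the upper half of a dyadic interval $I$ of level $j-1$. For $i\le j$
let $\ep_i=\pm1$ be the direction of monotonicity of $m_i$ on $I$, so that
$\ep_1=-1$ and $\ep_{i+1}=\sigma_i\ep_i$. We set $y'_i:=m_i(1-c)$ for $i\ge j$ and
define $y'_{j-1},\dots,y'_1$ by
\[
 T(y_i')=P\big(y'_{i+1}-r_i(y)\big),\qquad\sigma_iy_i'\ge0 .
\]
We have $\ep_j(y_j'-y_j)>0$. Since $T(y_i)=y_{i+1}-r_i(y)\in[-1,1]$ and $P$ is
monotone, backward induction gives $\ep_i(y_i'-y_i)\ge0$ and, thus,
$-1\le y_1'\le y_1$. Furthermore $|r_i(y')|\le|r_i(y)|$, with strict inequality if
$P$ changes its argument at index $i$. If this never happens, then $y_i'\ne y_i$
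for all $i\le j$ and so $y_1'<y_1$. In both cases $E(y')<E(y)$.

This shows that the nondecreasing function $d$ is continuous from the left.
Continuity from the right follows by compactness.
\end{pf}

\begin{lem}\label{start}
Let $\rho>\frac34$ and let $z\in Z$ with $f_\infty(z)<1$. Then $z-\hat x\in\ell^2$
and
\[
 f_\infty\big(\hat x+t(z-\hat x)\big)\le1-t\big(1-f_\infty(z)\big)\qquad\text{for }0\le t\le1 .
\]
Moreover $\beta\le\frac1{16\rho}$.
\end{lem}

\begin{pf}{}
With $u_i:=1-|z_i|$ we have $r_i(z)=4u_i-2u_i^2-u_{i+1}$, and \eqref{l2} gives
$u\in\ell^2$. If the largest entry $u_i$ were at least $\frac12$, then
$r_i(z)\ge3u_i-2u_i^2\ge1$ and $f_\infty(z)\ge\frac14+\rho>1$. Hence $u_i<\frac12$
for all $i$, and \eqref{l2} yields $\|r(z)\|\ge2\|u\|$. This implies
$1-f_\infty(z)\le u_1-4\rho u_1^2\le\frac1{16\rho}$. By \eqref{chord} the residual
vector on the segment has norm at most
$\frac12t(3-t)\|r(z)\|\le\sqrt t\,\|r(z)\|$. Together with the convexity of
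$(x_1-1)^2$ this gives the stated inequality.
\end{pf}

\begin{pf}{ of Proposition~\ref{weight}}
$\beta$ is nonincreasing and convex in $\rho$. Hence
$\rho\mapsto d(\beta/\rho)$ is positive, continuous and nonincreasing. On any
interval this map is either constant or its range meets an interval of constancy
of $\varphi$. Thus the first assertion and $D<1$ follow from
Proposition~\ref{known}.

For $\rho=0.85$ the sequence $(-0.96,1,1,\dots)$ gives
$\beta/\rho\ge0.022>(1-\cos0.1751\pi)^2$. Therefore $d(\beta/\rho)\ge0.1751$ and
$D(0.85)=0$.

Now let $12\rho>4^k-1$ and $E(y)\le\beta/\rho$. By Lemma~\ref{start} the numbers
$1+y_1$ and $|r_i(y)|$ are at most $\frac1{4\rho}$. From
$1-y_{i+1}\le4(1-|y_i|)+\frac1{4\rho}$ we get $1-y_i\le\frac{4^i-1}{12\rho}<1$ for
$2\le i\le k$, and also $y_1<0$. Hence $d(\beta/\rho)\le2^{-k}$, which implies
\eqref{large}.
\end{pf}

\begin{pf}{ of Proposition~\ref{lower}}
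Since $P\circ T=T\circ P$, applying $P$ to all coordinates increases neither $f_n$
nor the variation. So we may assume that the path stays in $[-1,1]^n$. Let
\[
 \beta_k:=1-\min\{f_k(x)\mid x\in[-1,1]^k,\ x_1\le0,\ x_2,\dots,x_k\ge0\}.
\]
By compactness $\beta_k\downarrow\beta$. We may suppose that $D_\eta>0$. Fix
$c>d((\beta+\eta)/\rho)$ with $F(c)\ne\emptyset$, and then $k\ge2$ with
$d_k:=d((\beta_k+\eta)/\rho)<c$. For $n>k$ we set
\[
 S:=\{\theta\in\,]1-2^{-k},1[\ \mid\dz{2^i\theta}>d_k\text{ for }k\le i<n\}.
\]

(i) We claim that, if a point $x$ of the path has angles
$\theta'\le\theta\le\theta''$ with $\theta\in S$, then $\theta'=\theta''$.
Otherwise let $p2^{-i}$ be the dyadic number of least level in
$]\theta',\theta''[$. From $m_n(\theta')=m_n(\theta'')$ we get $i<n$, and from
$m_i(\theta')m_i(\theta'')<0$ we get $x_i=0$. The tail $y=(x_{i+1},\dots,x_n)$ has
the angles
\begin{equation}\label{tail}
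 1-|2^i\theta'-p|\qquad\text{and}\qquad1-|2^i\theta''-p| .
\end{equation}
Since $\theta''>1-2^{-k}$, we have $x_1\le0$ and $x_2,\dots,x_k\ge0$. If $i<k$,
then $r_i(x)\ge1$ and $f_n(x)\ge\frac14+\rho>1+\eta$, which is impossible. Thus
$i\ge k$ and, if we continue $y$ with zero residuals,
\[
 \rho E(y)\le f_n(x)-f_k(x_1,\dots,x_k)\le\beta_k+\eta .
\]
By \eqref{tail} this yields $|2^i\theta-p|\le d_k$, contrary to $\theta\in S$.

(ii) Let $\theta\in S$. The times at which the path has an angle $\ge\theta$ and
those at which it has an angle $\le\theta$ form two closed sets that cover the
time interval. They contain the initial and the final time, respectively, and so
they intersect. By (i), $\theta$ is then an angle of some point of the path, and
different elements of $S$ belong to different points. Applying Banach's indicatrix
formula to $x_n$ and to $m_n$, we obtain
\begin{equation}\label{var}
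 \operatorname{Var}(x_n)\ge\int_{-1}^1\#\{\theta\in S\mid m_n(\theta)=s\}\,ds=\int_S|m_n'(\theta)|\,d\theta .
\end{equation}

(iii) On $S$ we have $|m_n'|\ge2^{n-1}\pi\sin\pi d_k$. Moreover $S$ contains the
open $(c-d_k)2^{-n}$-neighborhood of $1-2^{-k}F(c)$, which has measure
$2^{(\varphi(c)-1+o(1))n}$ by Proposition~\ref{known}\,(4). Hence
$\operatorname{Var}(x_n)\ge2^{(\varphi(c)-o(1))n}$, and $\varphi(c)$ can be taken
arbitrarily close to $D_\eta$.
\end{pf}

\begin{pf}{ of Corollary~\ref{short}}
$\sqrt{f_n}$ is the norm of $(\frac12(x_1-1),\sqrt\rho\,r(x))$. By \eqref{chord} it
is at most $1+\frac12\sqrt\rho\,\sigma^2$ on the polygon through the $x^k$. Now
apply Proposition~\ref{lower}.
\end{pf}

For the upper bounds we first construct short paths with small residuals, without
regard to monotonicity.

\begin{lem}\label{sweep}
Let $c$ be admissible and let $y$ have angle $1-c$ with $y_i=m_i(1-c)$ for
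$i\ge J$. Then any two points of $M\subset[-1,1]^k$ can be joined by a path in
$[-1,1]^k$ on which $\|r(x)\|^2\le E(y)$ and $x_1$ stays between its end values,
and whose length is at most $2^{(\varphi(c)+o(1))k}$, uniformly in the two points.
\end{lem}

\begin{pf}{}
The parameter interval between the points is a union of at most $2k$ dyadic
intervals of level $\le k$ and two intervals shorter than $2^{-k}$. On the latter
we follow $M$. Thus it suffices to treat a dyadic interval $I$ of level $l\le k$.
By a \emph{hole} of level $i$, where $l<i\le k$, we mean an interval
\[
 \big]\,(p-c)2^{-i},\,(p+c)2^{-i}\,\big[\ \subset I\qquad\text{with $p$ odd}.
\]
Since $c$ is admissible, no end point of a hole lies in a hole of higher level.
Hence any two holes are nested or disjoint. Each component of the rest of $I$ lies
in a dyadic interval of level $k$. There we follow $M$, which costs length at most
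$\pi$. It remains to bridge and to count the maximal holes.

(i) Let $\xi$ be either end point of a hole with center $p2^{-i}$. Then
$m_{i+j}(\xi)=m_j(1-c)$ for $j\ge1$. We join $m(\xi)$ to the sequence
\[
 q:=\big(m_1(p2^{-i}),\dots,m_{i-1}(p2^{-i}),0,y_1,y_2,\dots\big),
\]
which is the same for both end points and satisfies $\|r(q)\|^2=E(y)$. Let $I_j$
be the dyadic interval of level $i+j$ that contains $\xi$, and let $y_0:=0$. Since
$y$ has angle $1-c$, there are $\xi_j\in I_j$ with $m_{i+j}(\xi_j)=y_j$. Here
$\xi_0=p2^{-i}$ and $\xi_J=\xi$. For $j=0,\dots,J-1$ we successively follow
\[
 \theta\mapsto\big(m_1(\theta),\dots,m_{i+j}(\theta),y_{j+1},y_{j+2},\dots\big)
 \qquad\text{from }\theta=\xi_j\text{ to }\theta=\xi_{j+1}.
\]
This arc has length at most $\pi$, and $\theta$ stays in $I_j\subset I$. The only
residual that changes is $y_{j+1}-m_{i+j+1}(\theta)$, and it moves monotonically to
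zero. Keeping the first $k$ coordinates, we have bridged the hole with length at
most $2\pi J$.

(ii) Let $\xi$ be the left end point of a maximal hole of level $i$. Then $\xi$
lies in no hole. So, if $\dz{2^j\xi}<c$ for some $l<j\le i$, the integer nearest to
$2^j\xi$ is even and $\dz{2^{j-1}\xi}=\frac12\dz{2^j\xi}<c$. For $j\ge i$ we have
$\dz{2^j\xi}\ge c$ by admissibility. If $j_0\in[l,i]$ is the first index with
$\dz{2^{j_0}\xi}\ge c$, it follows that $\xi\in a\pm2^{-j_0}F(c)$ for an end point
$a$ of $I$. For fixed $i$, $j_0$ and $a$ these $\xi$ are $2^{-k}$-separated. By
Proposition~\ref{known}\,(4) there are at most $2^{(\varphi(c)+o(1))k}$ maximal
holes altogether.
\end{pf}

\begin{lem}\label{base}
Let $\rho,\ep>0$. There are $\gamma>0$ and $z\in Z$, with $z_i=1$ for all large
$i$, such that $f_\infty(\hat x+t(z-\hat x))\le1-\gamma t$ on $[0,1]$ and such
that, for all large $k$, the point $(z_1,\dots,z_k)$ is joined to $\bar x$ in
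$[-1,1]^k\cap\{f_k\le1-\gamma\}$ by a path of length at most $2^{(D(\rho)+\ep)k}$.
\end{lem}

\begin{pf}{}
For $\rho<0.85$ we can use the objects belonging to the weight $0.85$. So let
$\rho\ge0.85$. By Lemma~\ref{adm} there is an admissible $c<d(\beta/\rho)$ with
$\varphi(c)<D(\rho)+\ep$. Lemma~\ref{cheap} provides $y$ as in Lemma~\ref{sweep}
with $\rho E(y)<\beta$. A minimizer of $f_\infty$ on $Z$ has entries tending to $1$
by Lemma~\ref{start}. Replacing its far entries by $1$, we get $z\in Z$ with
$z_i=1$ for $i\ge J'$ and
\[
 \gamma:=1-f_\infty(z)-\rho E(y)>0 .
\]
The estimate on the segment follows from Lemma~\ref{start}.

For $j=J',J'-1,\dots,1$ we now keep $x_i=z_i$ for $i<j$ and apply
Lemma~\ref{sweep} to the coordinates $x_j,\dots,x_k$. We move $x_j$ from $z_j$ to
$T(z_{j-1})$ if $j>1$, and from $z_1$ to $1$ if $j=1$. During this stage
$|r_{j-1}|$ (or $1-x_1$) does not exceed its initial value, and it vanishes at the
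end. Hence $f_k\le f_\infty(z)+\rho E(y)$ throughout, and we arrive at $\bar x$.
\end{pf}

Next we turn this path into a path $\Gamma$ inside a level set of $f_n$. In the
remainder of this section $\rho$ and $\ep$ are fixed, and \emph{constants do not
depend on $n$}.

Let $\psi(t):=f_\infty(\hat x+t(z-\hat x))$. This is a polynomial with
$\psi(0)=1$ and $\psi(t)\le1-\gamma t$. We choose $t_0>0$ so small that
$\psi(t)+\rho t^2$ is strictly decreasing on $[0,t_0]$, that
$\psi\le\psi(t_0)$ on $[t_0,1]$, and that $\psi(t_0)\ge1-\gamma$. Then, for large
$n$, the segment from $\hat x$ to
\[
 x^*:=\hat x+t_0(z-\hat x)+t_0\ue_n\in\R^n
\]
is a descent path with final value $\Lambda:=\psi(t_0)+\rho t_0^2$. We further fix
$w:=\sin(2^{-\nu}\pi/3)$ with an integer $\nu\ge2$ such that $8w^4\le t_0^2$. All
forward iterates $T(w),T(T(w)),\dots$ have modulus at least $\frac12$. With a
constant $K$ to be chosen below, let $s:=n-1-2K$ and $k:=s-10$.

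On $\Gamma$ the first $k$ coordinates run along the segment from
$\hat x+t_0(z-\hat x)$ to $z$ and then along the path from Lemma~\ref{base}. The
other coordinates are given by
\begin{align*}
 x_{i+1}&=T(x_i)&&\text{for }k\le i<s,\\
 x_{i+1}&=\max\{T(x_i),T(w)\}&&\text{for }s\le i<n-1,\\
 x_n&=T(x_{n-1})+R&&\text{with $R>0$ such that }f_n(x)=\Lambda .
\end{align*}
By the choice of $w$, at most one $j\in[s,n-2]$ has $|x_j|<w$. For this index
$r_j=2(w^2-x_j^2)$, and all other residuals with index in $[k,n-2]$ vanish. Since
$f_k\le\psi(t_0)$, the number $R$ exists and $R^2\ge t_0^2/2$. Thus
$\|\nabla f_n\|\ge2\rho R\ge\rho t_0$ on $\Gamma$.

Within distance $1$ of $\Gamma$ all derivatives of $f_n$, considered as multilinear
forms, are bounded by a constant. Indeed the coordinates and $\|r\|$ are bounded
there, and only adjacent coordinates are coupled. In the same way we see that the
last $n-k$ coordinates are Lipschitz functions of the arc length of the first $k$,
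with a constant bound. Hence $\Gamma$ joins $x^*$ to
$\bar x+\sqrt{\Lambda/\rho}\,\ue_n$ and has length
\begin{equation}\label{V}
 V=O\big(2^{(D(\rho)+\ep)n}\big).
\end{equation}

The purpose of the last coordinates is to provide many lines that touch the level
sets to third order. We write
\[
 f_n(x+tv)=f_n(x)+t\Phi_1(v)+t^2\Phi_2(v)+t^3\Phi_3(v)+O(t^4\|v\|^4),\qquad
 \Phi^x:=(\Phi_1,\Phi_2,\Phi_3).
\]

\begin{lem}\label{contact}
If $K$ is large enough, there is a constant $\kappa>0$ with the following property.
For $\operatorname{dist}(x,\Gamma)\le\kappa$ and each unit vector $\zeta$ with
$|\sk{\nabla f_n(x)}{\zeta}|\le\kappa$, there is a unit vector $v$ with
$\Phi^x(v)=0$ and $\sk v\zeta\ge\kappa$.
\end{lem}

\begin{pf}{}
First let $x\in\Gamma$. For $v_1=0$ and with $u_i:=v_{i+1}-4x_iv_i$ we have
\[
 \Phi_1(v)=2\rho\sum r_iu_i,\qquad\Phi_2(v)=\rho\sum(u_i^2-4r_iv_i^2),\qquad
 \Phi_3(v)=-4\rho\sum u_iv_i^2 .
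\]

(i) We look for a direction of negative curvature. Let
$\omega(t):=\max\{\sqrt{1-t^2},w\}$. For $s\le i<n-1$ we have
\begin{equation}\label{expand}
 4|x_i|\,\omega(x_i)\ge\tfrac32\,\omega(x_{i+1})\qquad\text{if }|x_i|\ge\tfrac34w .
\end{equation}
For $|x_i|\ge w$ this follows from $\sqrt{1-T(t)^2}=2|t|\sqrt{1-t^2}$ and
$2|x_i|\omega(x_i)\ge w$. For $|x_i|<w$ it follows from
$\omega(x_{i+1})=2w\sqrt{1-w^2}$.

If some $j\in[s,n-2]$ has $|x_j|<\frac34w$, we set $(a,b):=(s,j)$ for $j\ge s+K$
and $(a,b):=(j+2,n-1)$ for $j<s+K$. If there is no such $j$, let $(a,b):=(s,n-1)$.
In all cases $b-a\ge K-1$, $r_{a-1}=0$, $r_b\ge w^2/2$, and \eqref{expand} applies
for $a\le i<b$. Define $g\in\R^n$ by
\[
 g_i:=0\ \ (i<a),\qquad g_a:=1,\qquad g_{i+1}:=4x_ig_i\ \ (i\ge a).
\]
Then $|g_b|\ge(\frac32)^{K-1}w$, and we fix $K$ such that this implies
$r_bg_b^2\ge1$. Since $r_i\ge0$ for $i\ge s$, we get
\[
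 \Phi_1(g)=\Phi_3(g)=0,\qquad\Phi_2(g)\le-3\rho,\qquad1\le\|g\|=O(1).
\]

(ii) Each of the pairs $\{k+1,k+2\}$, $\{k+4,k+5\}$, $\{k+7,k+8\}$ contains an
index $i$ with $|x_i|\ge\frac12$, and there
$\Phi^x(\ue_i)=(0,\rho(1+16x_i^2),16\rho x_i)$. Let $W$ be the span of $g$ and these
three unit vectors. It lies in $H:=\ker\Phi_1$. The supports of the four vectors
are disjoint and not adjacent. After rescaling the three unit vectors we therefore
have on $W$
\[
 \Phi_2=-q_0\alpha_0^2+q_1\alpha_1^2+q_2\alpha_2^2+q_3\alpha_3^2,\qquad
 \Phi_3=\alpha_1^3+\alpha_2^3+\alpha_3^3,
\]
where the $q_i$ and the norms of the basis vectors lie between positive constants.
Take $(\alpha_1,\alpha_2,\alpha_3)=(1,-1,0)$, $(1,0,-1)$, $(2^{1/3},-1,-1)$, each
with both values of $\alpha_0$ for which $\Phi_2=0$. We obtain six bounded zeros of
$\Phi^x$. They span $W$, and every unit vector in $W$ has scalar product of modulus
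at least a positive constant with one of them. At each of them the derivative in
direction $g$ is bounded away from zero for $\Phi_2$ and vanishes for $\Phi_3$,
while $\partial\Phi_3/\partial\alpha_1\ge3$. Hence the derivative of
$(\Phi_2,\Phi_3)|_W$ has a right inverse bounded by a constant. Since
$\Phi_1(\ue_n)\ge\rho t_0$, the same is true for the derivative of $\Phi^x$.

(iii) Let $\zeta\in H$ be a unit vector and let $v^0$ be one of the six zeros. For
a small constant $\delta>0$ the implicit function theorem gives a zero
$v=v^0+\delta\zeta+v'$ of $\Phi^x$ with $v'\in W$ and $\|v'\|=O(\delta)$. If the
projection of $\zeta$ onto $W$ is shorter than a suitable constant, then
$\sk v\zeta\ge\delta/2$. Otherwise one of the six zeros, or its negative, has
scalar product with $\zeta$ at least a positive constant.

In both cases we have a bounded zero at which the derivative of $\Phi^x$ has a
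bounded right inverse. Such a zero persists, moving by $O(\kappa)$, if $x$ moves by
at most $\kappa$. A vector $\zeta$ as in the lemma is within $O(\kappa)$ of a unit
vector in the space $H$ belonging to a nearest point of $\Gamma$. After normalizing
the zero, the assertion follows for small $\kappa$.
\end{pf}

\begin{pf}{ of Theorem~\ref{main}}
(i) \emph{Lower bounds.} They are trivial if $D(\rho)=0$. Otherwise $\rho>0.85$.
Since $f_n\le\frac14$ implies $x_1\ge0$, Proposition~\ref{lower} with $\eta=0$ gives
the bound for the length. Applied to the first $n-1$ coordinates, it also gives
$\operatorname{Var}(x_{n-1})\ge2^{(D(\rho)-o(1))n}$.

Consider a descent polygon with increments $\Delta^1,\dots,\Delta^N$. On the $j$-th
segment $f_n$ is a polynomial in $t\in[0,1]$ of degree at most four, and the
coefficient of $t^4$ is $4\rho\sum_{i<n}(\Delta_i^j)^4$. By Chebyshev's theorem a
monic quartic has oscillation at least $\frac1{64}$ on $[0,1]$. As $f_n$ is monotone
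and decreases by at most $1$ in total, we get
$\sum_j(\Delta^j_{n-1})^4\le16/\rho$. H\"older's inequality gives
$\operatorname{Var}(x_{n-1})\le N^{3/4}(16/\rho)^{1/4}$, which is the bound for $N$.

(ii) \emph{Upper bounds.} We choose a small constant $\mu>0$, then a large constant
$A$, and then the step size $h:=h_0(1+V)^{-1/3}$ with a small constant $h_0>0$.
Along $\Gamma$ we place $O(1+V)$ target points, from $x^*$ to the end point, such
that consecutive ones have distance at most $\mu$. We start at $x=x^*$ and pass to
the next target whenever the current target $p$ satisfies $\|p-x\|\le\mu$.

Suppose that $\mu<\|p-x\|\le2\mu$ and
\begin{equation}\label{inv}
 \Lambda-\mu^2\le f_n(x)\le\Lambda .
\end{equation}
Since $f_n(p)=\Lambda$, Taylor's formula gives $\sk{\nabla f_n(x)}\zeta=O(\mu)$ for
$\zeta:=(p-x)/\|p-x\|$. Thus Lemma~\ref{contact} provides some $v$. We move to
$x+h\tilde v$ with $\tilde v:=v-Ah^3\nabla f_n(x)$. For $0\le t\le h$ we have
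\[
 \frac d{dt}f_n(x+t\tilde v)=-Ah^3\|\nabla f_n(x)\|^2+O(Ah^4)+O(h^3)<0 .
\]
Hence this segment is a descent path, and the value drops by $O(h^4)$. The distance
to $p$ drops by at least $\kappa h/2$. Consequently at most $O((1+V)/h)$ steps occur
before we are within $\mu$ of the last target. Their total loss of value is
$O((1+V)h^3)=O(h_0^3)$, and so \eqref{inv} is maintained if $h_0$ is small.

At the end $\Delta:=x-\bar x$ satisfies
$\|\Delta-\sqrt{\Lambda/\rho}\,\ue_n\|\le\mu$. With $u_i:=\Delta_{i+1}-4\Delta_i$
we have
\[
 \frac d{dt}f_n(\bar x+t\Delta)=\frac t2\Delta_1^2+2\rho t\sum_{i<n}(u_i-2t\Delta_i^2)(u_i-4t\Delta_i^2)>0
 \qquad\text{for }0<t\le1,
\]
since $\|u\|\ge\sqrt{\Lambda/\rho}-5\mu$ and $\sum_{i<n}\Delta_i^4\le\mu^4$. So one
more segment leads to $\bar x$. Together with $[\hat x,x^*]$ we have a descent
polygon of length $O(1+V)$ with $O((1+V)^{4/3})$ segments. By \eqref{V}, and since
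$\ep>0$ was arbitrary, the assertion follows.
\end{pf}

\section{The benchmark functions}\label{S4}

\subsection{Smooth version}

For $\rho\ge400$ we can take $k=6$ in \eqref{large}. Since $\lambda_5=1.9659\dots$,
Theorem~\ref{main} gives $N_n\ge2.46^n$ for all large $n$. For the original weight
the rate can be determined exactly, because $d(\beta(1))$ falls into an interval on
which $\varphi$ is constant.

\begin{theo}[Nesterov's function]\label{plastic}
Let $\rho=1$ and let $\lambda$ be the real root of $\lambda^3=\lambda+1$. Then
\[
 \ell_n=\lambda^{n+o(n)}\qquad\text{and}\qquad N_n=\lambda^{4n/3+o(n)}.
\]
Every sequence as in Corollary~{\rm\ref{short}} with $\sigma\le10^{-3}$ has
$N\ge\lambda^{n-o(n)}$.
\end{theo}

In view of Proposition~\ref{weight} there is thus a critical weight
$\rho_*\in[0.85,1[$ such that $\ell_n$ and $N_n$ grow exponentially if and only if
$\rho>\rho_*$. The decimal computations in the following proof need only a pocket
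calculator.

\medskip
\begin{pf}{}
Let $c_-:=\frac{2765}{16385}$ and $c_+:=\frac{2765}{16383}$. We show:
\begin{itemize}
\item[(a)] $\varphi(c)=\log_2\lambda$ for $c_-<c\le c_+$,
\item[(b)] $0.0169684\le\beta\le0.0169693$,
\item[(c)] $d(0.0169662)>c_-$,
\item[(d)] $d(0.0169705)<c_+$.
\end{itemize}
Then $D_\eta=\log_2\lambda$ for $0\le\eta\le1.2\cdot10^{-6}$, and the theorem
follows from Theorem~\ref{main} and Corollary~\ref{short}.

\smallskip
(a) Every $c\in\,]c_-,c_+[$ satisfies $|2^{14}c-2765|<c$ and is therefore not
admissible. By Lemma~\ref{adm} the set $F(c)$ is the same for all
$c\in\,]c_-,c_+]$. We take $c=2765/2^{14}$, for which $1-c$ has the binary digits
$11010100110011$. Then $\xi\in F(c)$ means that each block of $14$ consecutive
digits of $\xi$, and also its complement, is lexicographically smaller than this
word.

In particular all runs of equal digits have length $1$ or $2$. To each run of
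length $2$ we assign the number of runs of length $1$ that directly follow it.
Comparison with the word shows that the condition is equivalent to the following.
These numbers lie in $\{0,2,4\}$, and a $4$ is followed by no zero or by exactly two
zeros before the next nonzero number. Up to an initial and a final piece, with
polynomially many choices, the allowed digit strings are thus the free
concatenations of the groups $(2,0,\dots,0)$, $(4)$ and $(4,0,0)$. These have $4+2j$
(for $j\ge0$ zeros), $6$ and $10$ digits. Hence the number of strings has growth
rate $1/t$, where $t\in\,]0,1[$ solves
\[
 \frac{t^4}{1-t^2}+t^6+t^{10}=1 .
\]
The solution is $t=1/\lambda$, since then $1-t^2=t^3$ and $t+t^5=1$.
Proposition~\ref{known}\,(4) gives (a).

\smallskip
(b) For $z=(-0.9655,\,0.9914,\,0.9979,\,0.9995,\,1,1,\dots)$ we compute
\[
 0.0169684<1-f_\infty(z)<0.0169685,\qquad\|\nabla f_\infty(z)\|\le0.0047,\qquad0\le4r_i(z)\le0.51 .
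\]
Let $x=z+u$ minimize $f_\infty$ on $Z$. We have
$r_i(x)-r_i(z)=u_{i+1}-2(x_i+z_i)u_i$. If $2|x_i+z_i|\ge a>1$ for all $i$, then
\eqref{l2} gives
\begin{align*}
 0\ge f_\infty(x)-f_\infty(z)
 &=\sk{\nabla f_\infty(z)}u+\tfrac14u_1^2+\|r(x)-r(z)\|^2-4\sum r_i(z)u_i^2\\
 &\ge-0.0047\|u\|+\big((a-1)^2-0.51\big)\|u\|^2 .
\end{align*}
Since $x_iz_i\ge0$, we can take $a=1.93$ and get $\|u\|\le0.014$. Therefore we can
take $a=3.83$, and obtain $f_\infty(z)-f_\infty(x)\le0.0047^2/28<8\cdot10^{-7}$.

\smallskip
(c) We continue
\[
 y=(-0.8763,\,0.5004,\,-0.5168,\,-0.4573,\,-0.5864,\,-0.3103,\,-0.8090,\,0.3095,\,-0.8080)
\]
with zero residuals. Then $E(y)<0.0169662$, and $y$ has the angle $1-\vt$ with
\[
 256\,\vt=43+\tfrac1\pi\arccos0.808>43.2005>256\,c_- .
\]

\smallskip
(d) Suppose the contrary. By Lemma~\ref{cheap} some $y$ with angle $1-c_+$ has
$E(y)\le0.0169705$. We set
\[
 a_i:=m_i(1-c_+),\qquad u_i:=y_i-a_i,\qquad r_0:=1+y_1,\qquad r_i:=r_i(y),\qquad
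 R_i^2:=\sum_{j\ge i}r_j^2 .
\]
Then $R_i\le0.131$ and, since $a_iy_i\ge0$,
\begin{equation}\label{back}
 2(|a_i|+|y_i|)\,|u_i|\le|u_{i+1}|+|r_i| .
\end{equation}
The tangents of $T$ at $-\frac78$ and $\frac12$ give
$y_3\ge\frac7{16}-7r_0+2r_1+r_2$, and we have $a_3<-0.522739$. So any estimate
$u_3^2\le k_3R_3^2$ implies
\begin{equation}\label{key}
 0.960239\le\sqrt{54\,(E(y)-R_3^2)}+\sqrt{k_3}\,R_3\le\sqrt{(54+k_3)E(y)} .
\end{equation}

We first show that $u_i^2\le11R_i^2$ for all $i$. The number $c_+$ has period $14$
under doubling, and inspection of its orbit shows that it is admissible. Hence
$|a_i|\le0.9$ and $s_i:=(1-a_i^2)^{1/2}\ge\frac12$. Since $s_{i+1}=2|a_i|s_i$,
inequality \eqref{back} yields
\[
 \frac{|u_i|}{s_i}\le q_i\Big(\frac{|u_{i+1}|}{s_{i+1}}+2|r_i|\Big),\qquad
 q_i:=\frac{|a_i|}{|a_i|+|y_i|}\le1 .
\]
If $|y_i|<0.45$, then $y_{i+1}\le T(0.45)+0.131<-0.45$. Thus
$q_iq_{i+1}\le\frac23$. Iteration and the Cauchy-Schwarz inequality give
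$u_i^2\le4\big(1+2\sum_{j\ge1}(\frac49)^j\big)R_i^2\le11R_i^2$.

Now let $R_3\le R$, $i\ge3$ and $u_{i+1}^2\le k_{i+1}R_{i+1}^2$. The right hand side
of \eqref{back} is at most $\sqrt{1+k_{i+1}}\,R_i$, and the left hand side equals
$2|y_i^2-a_i^2|$. Therefore $u_i^2\le k_iR_i^2$ whenever
\[
 k_i\ge\frac{1+k_{i+1}}{4(|a_i|+l_i)^2},\qquad
 l_i:=\Big(\max\big\{0,\,a_i^2-\tfrac12R\sqrt{1+k_{i+1}}\big\}\Big)^{1/2}\le|y_i| .
\]
Starting from $k_{10}=11$ and rounding upwards, we obtain the following values.

\begin{center}
\begin{tabular}{||l|ccccccc||}
\hline\hline
$i$ & 9 & 8 & 7 & 6 & 5 & 4 & 3\\
\hline
$|a_i|\ge$ & 0.7982 & 0.3176 & 0.8116 & 0.3068 & 0.5887 & 0.4534 & 0.5227\\
$k_i$ for $R=0.131$ & 1.45 & 6.1 & 0.79 & 3 & 0.91 & 0.77 & 0.49\\
$k_i$ for $R=0.02$ & 1.22 & 1.49 & 0.24 & 0.88 & 0.346 & 0.422 & 0.333\\
\hline\hline
\end{tabular}
\end{center}

\noindent
For $k_3=0.49$ and $R_3\ge0.02$ the middle term of \eqref{key} is less than $0.96$.
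Hence $R_3<0.02$, and we may use $k_3=0.333$. But then \eqref{key} gives
$E(y)\ge0.960239^2/54.333>0.0169705$, a contradiction.
\end{pf}

\subsection{Nonsmooth version}

We finally consider $\hat f_n(x):=\frac14(x_1-1)^2+\sum_{i<n}|r_i(x)|$. Here no
fixed amount of decrease is available near $\hat x$ to pay for shortcuts, and the
answer is quite different.

\begin{theo}[nonsmooth function]\label{nonsmooth}
There is a constant $C>0$ such that, for all large $n$, every path in
$\{\hat f_n\le1\}$ from $\hat x$ to a point with $x_1\ge0$ has length at least
$C\,2^n/n$. The arc $M$ is a descent path of $\hat f_n$ of length at most $\pi2^n$.
\end{theo}

\begin{pf}{}
The last assertion is clear. For the first one we may again assume that the path
stays in $[-1,1]^n$. Let $x$ be any point of the cube with angle $\theta$, and set
$\delta_i:=|\arccos x_i-\arccos m_i(\theta)|$. Then $\delta_n=0$. Since $T$ doubles
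differences of $\arccos$ on $[0,1]$ and on $[-1,0]$, and since
$|\arccos s-\arccos t|\le\pi\sqrt{|s-t|/2}$, we have
$2\delta_i\le\delta_{i+1}+\pi\sqrt{|r_i|/2}$. Consequently
\begin{equation}\label{shadow}
 \big|\theta-\tfrac1\pi\arccos x_1\big|\le\sum_i2^{-i}\sqrt{|r_i|/2}\le\Big(\tfrac16\sum_i|r_i|\Big)^{1/2}.
\end{equation}
On the path we have $\sum|r_i|\le u:=1+x_1$. With $\pi-\arccos x_1\ge\sqrt{2u}$ we
get
\begin{equation}\label{slack}
 1-\theta\ge\Big(\frac{\sqrt2}\pi-\frac1{\sqrt6}\Big)\sqrt u\ge\frac{\sqrt u}{24}.
\end{equation}
Let $\alpha:=\frac1{160n}$ and
\[
 S:=\{\theta\in\,]1-\alpha,1[\ \mid|2^i\theta-p|>20\alpha\text{ for all odd $p$ and }1\le i<n\}.
\]
Claim (i) from the proof of Proposition~\ref{lower} holds for this set. Indeed, if
$\theta'<\theta''$ enclose $\theta\in S$, we find $x_i=0$ as before, and
\eqref{slack} for $\theta''$ gives $\sqrt u\le24\alpha$. If $1-\vt$ is one of the
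angles in \eqref{tail}, then $(0,x_{i+1},\dots,x_n)$ has the angle
$\frac12(1-\vt)$. By \eqref{shadow} we obtain $\vt\le2\sqrt{u/6}\le20\alpha$. Thus
$|2^i\theta-p|\le20\alpha$, which is a contradiction. Hence \eqref{var} is valid.

An excluded interval with center $1-q2^{-i}$, where $q\ge1$ is odd, has length
$40\alpha2^{-i}$ and meets $]1-\alpha,1[$ only if $q<2^{i+1}\alpha$. So $S$ has
measure at least $\alpha-80n\alpha^2=\alpha/2$. For large $n$ a subset of measure at
least $\alpha/5$ satisfies $\dz{2^{n-1}\theta}\ge\frac18$. There
$|m_n'|\ge2^{n-1}\pi\sin\frac\pi8$, and \eqref{var} gives the assertion.
\end{pf}

\subsection{Summary}

The smooth and the nonsmooth benchmark share the valley $M$, whose length is of
order $2^n$. For the smooth function a descent path can shorten it to
$(1.3247\dots)^{n+o(n)}$, and a reduction of the weight by $15\%$ would remove the
exponential growth altogether. For the nonsmooth function the base $2$ cannot be
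lowered. The lower bounds apply to every method that follows a descent path, and
Corollary~\ref{short} covers methods with short steps for the smooth function. The
paths that attain the rates are built with full knowledge of $f_n$, and we do not
claim that a particular algorithm finds them.

\end{document}
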